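# Global recovery in tensor robust principal component analysis via two ratios of norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TNF+ model of Zheng, Lou, Tian, and Wang splits an $n_1\times n_2\times n_3$ tensor into a low-rank part and a sparse part. It minimizes a weighted sum of the ratio $a$ of the tensor nuclear and Frobenius norms of the first part and the ratio $b$ of the $\ell_1$ and Frobenius norms of the second. We ask which decompositions can be its global minimizers. Every global minimizer satisfies $ab\le 3/2$, whatever the data and the weight, and for data of large numerical rank no minimizer exists. For incoherent components of comparable size, we prove a sharp threshold for exact recovery that depends on the divisors of $n_3$. It is $ab=1$ when $b/a$ is close to a divisor, and $ab=\Gamma$ when $b/a$ is far from all divisors. Here $\Gamma\in(1.165,1.382)$ is the best constant in the inequality $\|f\|_1\|\hat f\|_1\ge\Gamma\|f\|_2^2$ on the real line. The proof rests on a new uncertainty principle: a function on a finite abelian group that beats $\Gamma$ has a fixed share of its energy on a coset of the matching size.

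## 1 Introduction

Videos, color images, and other multiway data are often close to tensors of low rank. The tensor singular value decomposition (t-SVD) [13] describes this structure by taking a Fourier transform along the third mode and a matrix SVD of each resulting slice. It leads to the tensor nuclear norm (TNN).

Robust principal component analysis [3, 4] separates a low-rank matrix from sparse errors. Its tensor version (TRPCA) seeks $\mathcal L_0$ and $\mathcal E_0$ from $\mathcal X=\mathcal L_0+\mathcal E_0$. Lu et al. [14] showed that minimizing TNN plus a multiple of the $\ell_1$ norm removes a constant fraction of random errors under incoherence conditions. Nonconvex formulations are harder to analyze. Gong et al. [10] certified local optimality for a factorized matrix model, and Tanner et al. [16] showed that rank and cardinality constraints can leave the problem without a minimizer.

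Ratios of norms are nonconvex penalties with no shape parameter. Rahimi et al. [15] and Xu et al. [20] studied $\ell_1/\ell_2$ for sparse vectors. Zheng et al. [21] introduced the ratio of TNN to the Frobenius norm (TNF) for tensor completion. In [22], the same authors proposed the TNF+ model for TRPCA,

$$
\min_{\mathcal L,\mathcal E\neq\mathcal O}\ J_\lambda(\mathcal L,\mathcal E):=\frac{\|\mathcal L\|_*}{\|\mathcal L\|_F}+\lambda\frac{\|\mathcal E\|_1}{\|\mathcal E\|_F}\quad\text{s.t.}\quad \mathcal X=\mathcal L+\mathcal E. \tag{1}
$$

They gave an algorithm and experiments, and left its recovery theory open. We ask what the optimal value of (1) is, and when the true pair attains it. Both terms are scale invariant, so one can add a large tube to $\mathcal L$ and subtract it from $\mathcal E$. The cost of doing so is governed by a Fourier uncertainty principle.

Donoho and Stark [6] proved the uncertainty principle for supports on $\mathbb Z_N$, and Tao [17] strengthened it for prime $N$. The version relevant here uses the numerical sparsity $\operatorname{ns}(x)=\|x\|_1^2/\|x\|_2^2$; see also [19]. For the unitary Fourier transform $F$, Bandeira, Lewis, and Mixon [1] proved $\operatorname{ns}(x)\operatorname{ns}(Fx)\ge N$ and characterized equality. They also showed that discrete Gaussians give at most $(2+o(1))N$, even for prime $N$. Fournier [9] and Eisner and Tao [7] showed that near-equality in related inequalities forces concentration on a coset. In [7], a Euclidean constant also appears as a threshold for the $U^3$ norm. We determine the exact level below which cosets must appear in the inequality of [1].

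Our contributions are as follows.

- We bound the complexity of every global minimizer of (1). For data of large numerical rank, we show that the infimum is independent of the data and is not attained.
- We give a nonasymptotic criterion for exact global recovery, with matching sufficient and necessary conditions.
- We prove a sharp uncertainty principle on finite abelian groups, and deduce that the recovery threshold depends on the divisors of $n_3$.

Sect. 2 treats the optimal value and the recovery guarantee. Sect. 3 presents the uncertainty principle and the threshold. Sect. 4 works out two examples, and Sect. 5 concludes. The proofs are in the appendices.

## 2 The TNF+ model and recovery guarantee

### 2.1 Notations and preliminary

Tensors are real, and $N:=n_3$. Let $\overline{\mathbf A}^{(k)}$ be the $k$-th frontal slice of $\mathcal A$ after the unnormalized discrete Fourier transform along the third mode. As in [14, 22],

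$$
\|\mathcal A\|_*=\frac1N\sum_{k}\|\overline{\mathbf A}^{(k)}\|_*,\qquad \|\mathcal A\|_F^2=\frac1N\sum_k\|\overline{\mathbf A}^{(k)}\|_F^2 .
$$

For nonzero tensors, put

$$
a(\mathcal L)=\|\mathcal L\|_*/\|\mathcal L\|_F\ge N^{-1/2},\qquad b(\mathcal E)=\|\mathcal E\|_1/\|\mathcal E\|_F\ge1 .
$$

For a function $f=\sum_\chi c_\chi\chi$ on a finite abelian group, expanded in characters, the Wiener norm is $\|f\|_A=\sum_\chi|c_\chi|$. The norms $\|f\|_p$ use counting measure. Since $\|f\|_\infty\le\|f\|_A$,

$$
\|f\|_2^2\le\|f\|_A\|f\|_1. \tag{2}
$$

We view a tube $x\in\mathbb R^N$ as a function on $\mathbb Z_N$. A tensor whose only nonzero tube is $x$ has nuclear norm $\|x\|_A$.

**Definition 1** (uncertainty constant). For $\lambda>0$, let

$$
c_N(\lambda)=\min\{\|x\|_A+\lambda\|x\|_1:\ x\in\mathbb R^N,\ \|x\|_2=1\}.
$$

The indicator of the subgroup of order $d$ has Wiener norm $1$. Together with (2), this gives

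$$
2\sqrt\lambda\le c_N(\lambda)\le d^{-1/2}+\lambda d^{1/2}\qquad\text{for every } d\mid N. \tag{3}
$$

### 2.2 The optimal value

**Theorem 1.** *Let $\mathcal X\ne\mathcal O$ and $\lambda>0$.*

*(i) The infimum of (1) is at most $c_N(\lambda)$. Every global minimizer satisfies $a(\mathcal L)b(\mathcal E)\le3/2$. If $N$ is a power of two, then $3/2$ can be replaced by $(4+3\sqrt2)/8<1.031$.*

*(ii) If $a(\mathcal X)\ge8\sqrt N$, then the infimum equals $c_N(\lambda)$ and is not attained.*

The bounds in (i) do not improve as $n_1$ and $n_2$ grow. Sect. 4.2 shows that the order $\sqrt N$ in (ii) is optimal. The proof is in Appendix A.

### 2.3 Recovery guarantee

Fix nonzero $\mathcal L_0,\mathcal E_0$. Write

$$
a=a(\mathcal L_0),\quad b=b(\mathcal E_0),\quad u=\|\mathcal L_0\|_F,\quad v=\|\mathcal E_0\|_F,\quad \kappa=\max\{u/v,v/u\}.
$$

Let $\bar r=\frac1N\sum_k\operatorname{rank}\overline{\mathbf L}_0^{(k)}$ be the average rank. Let $\Omega$ be the support of $\mathcal E_0$, let $m=|\Omega|$, and let $q$ be the largest number of points of $\Omega$ in one tube.

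Let $\mathbf P_k,\mathbf Q_k$ be the orthogonal projections onto the column and row spaces of $\overline{\mathbf L}_0^{(k)}$. The projection $\mathcal P_{T^\perp}$ acts on Fourier slices by $\overline{\mathbf Z}^{(k)}\mapsto(\mathbf I-\mathbf P_k)\overline{\mathbf Z}^{(k)}(\mathbf I-\mathbf Q_k)$, and $\mathcal P_T$ is the complementary projection. Put $\nu=\max_{ijk}\|\mathcal P_T\mathbf e_{ijk}\|_F^2$, where $\mathbf e_{ijk}$ are the unit tensors.

**Definition 2** (coherence and load). The coherence of the pair is

$$
\eta=\kappa\,(\sqrt{\bar r}+\lambda\sqrt m)\max\{\sqrt q,\ \sqrt\nu/\lambda\}.
$$

For $z>0$, let $\theta=\arctan(z/u)$ and $\phi=\arctan(z/v)$. The load is $\Theta=\sup_{z>0}\Theta_z$, where

$$
\Theta_z=\frac{a(1-\cos\theta)+\lambda b(1-\cos\phi)}{\sin\theta\ c_N(\lambda\sin\phi/\sin\theta)} .
$$

**Theorem 2.** *Let $\mathcal X=\mathcal L_0+\mathcal E_0$ and $\lambda>0$.*

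*(i) If $\Theta<1-4\eta$, then $(\mathcal L_0,\mathcal E_0)$ is the unique global minimizer of (1).*

*(ii) If $\Theta>1+2\eta$, then it is not a global minimizer.*

*(iii) If $\kappa\le3$, then $\Theta=(a+\lambda b)/c_N(\lambda)$.*

The load compares the gain and the cost of moving one optimally shaped tube of norm $z$ between the components. Theorem 2 says that, for small $\eta$, these moves are the only obstruction to recovery. No randomness is assumed. The proof is in Appendix B.

## 3 A sharp uncertainty principle and the recovery threshold

### 3.1 The uncertainty principle

With $\hat f(\xi)=\int f(t)e^{-2\pi it\xi}\,dt$, define

$$
\Gamma=\inf\Big\{\frac{\|f\|_1\|\hat f\|_1}{\|f\|_2^2}:\ f:\mathbb R\to\mathbb R,\ f\neq0,\ f,\hat f\in L^1\Big\}.
$$

**Proposition 1.** *We have $1.165<\sqrt{e/2}\le\Gamma\le48/(2\pi^2+15)<1.382$.*

Gaussians give $\sqrt2$, so they are not optimal. The lower bound follows from Beckner's inequality [2].

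**Theorem 3.** *For every $\varepsilon>0$ there is $M$ with the following property. Let $G$ be a finite abelian group, and let $f:G\to\mathbb R$ be nonzero with*

$$
\|f\|_A\|f\|_1\le(\Gamma-\varepsilon)\|f\|_2^2 .
$$

*Put $s=\|f\|_1/\|f\|_A$. Then some coset $C$ of a subgroup of $G$ satisfies*

$$
s/M\le|C|\le Ms,\qquad \sum_{x\in C}|f(x)|^2\ge\|f\|_2^2/M .
$$

The proof is in Appendix C. To apply the theorem to $\mathbb Z_N$, we measure the distance from $s$ to the divisors of $N$ by

$$
\Delta_N(s)=\min_{d\mid N}|\log(s/d)|.
$$

Along a sequence of pairs $(N,s)$, we distinguish two regimes.

- **R1:** $\Delta_N(s)\to0$. Put $\tau_*=1$.
- **R2:** $1\le s\le N$ and $\Delta_N(s)\to\infty$. Put $\tau_*=\Gamma$.

**Corollary 1.** *In either regime, $c_N(1/s)=(2+o(1))\sqrt{\tau_*/s}$. Moreover, there are unit vectors $x\in\mathbb R^N$ with*

$$
\|x\|_A\le(1+o(1))\sqrt{\tau_*/s},\qquad \|x\|_1\le(1+o(1))\sqrt{\tau_*s}. \tag{4}
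$$

In particular, $\Gamma$ cannot be increased in Theorem 3. Regime R2 holds for prime $N$ whenever $s\to\infty$ and $N/s\to\infty$. For $s=N^\beta$ with fixed $0<\beta<1$, it also holds along a set of integers of density one, by Ford's estimates for divisors in an interval [8].

**Remark 1.** The proofs apply unchanged to complex functions. The corresponding constant $\Gamma_{\mathbb C}$ also satisfies Proposition 1. Taking $s=\sqrt p$ with $p$ prime gives

$$
\min_{x\in\mathbb C^p\setminus\{0\}}\big(\operatorname{ns}(x)+\operatorname{ns}(Fx)\big)=(2\Gamma_{\mathbb C}+o(1))\sqrt p,\qquad 2.33<2\Gamma_{\mathbb C}<2.77 .
$$

The results of [1] place the minimum between $2\sqrt p$ and $(2\sqrt2+o(1))\sqrt p$.

### 3.2 The threshold

**Theorem 4.** *Consider a sequence of pairs $(\mathcal L_0,\mathcal E_0)$ with $ab\to\tau\in(0,\infty)$. Suppose that $(N,b/a)$ is in regime R1 or R2. The following statements hold for all sufficiently late terms.*

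*(i) If $\tau>\tau_*$, the pair is not a global minimizer of (1) for any $\lambda>0$.*

*(ii) If $\tau<\tau_*$, $\kappa\le3$, and $\eta\to0$ at $\lambda=a/b$, then the pair is the unique global minimizer for this $\lambda$.*

*If $\tau<1$, part (ii) holds without any assumption on the divisors of $N$.*

Thus a tube length with no divisor near $b/a$ strictly enlarges the set of recoverable pairs. Proposition 1, Corollary 1, and Theorem 4 are proved in Appendix D.

## 4 Examples

### 4.1 Synthetic data

Fix $N$ and let $n_1=n_2=n\to\infty$. Let the entries of $\mathcal E_0$ be independent, each equal to a random sign with a fixed positive probability and to zero otherwise. Let $\mathcal L_0$ have $\bar r=o(n)$ and $\|\mathcal L_0\|_F=O(n)$.

With probability tending to one, $\|\mathcal E_0\|_F\asymp n$ and each Fourier slice of $\mathcal E_0$ has spectral norm $O(\sqrt n)$. Hence $\|\mathcal E_0\|_*\gtrsim n^{3/2}$, while $\|\mathcal L_0\|_*=o(n^{3/2})$. So $a(\mathcal X)\gtrsim\sqrt n$. By Theorem 1(ii), problem (1) has no minimizer for any $\lambda$.

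The convergence test in [22] uses size $40\times40\times30$ and about $9600$ outliers of magnitude one. There $ab>17$, so the true pair is not a global minimizer for any $\lambda$. This is consistent with the reported recovery, because the algorithm is local and starts from the TNN solution.

### 4.2 Background modeling

Let every frame of $\mathcal L_0$ equal a matrix $\mathbf B$ of rank $r$ with equal nonzero singular values. Assume that the squared row norms of its two singular vector matrices are at most $\mu r/n$, where $n=\min\{n_1,n_2\}$. Let $\mathcal E_0$ have $m$ nonzero entries of equal magnitude, with arbitrary signs.

Only one Fourier slice of $\mathcal L_0$ is nonzero. Therefore $a^2=\bar r=r/N$, $b^2=m$, and $\nu\le2\mu r/(nN)$. At $\lambda=a/b$,

$$
\eta\le2\kappa\sqrt{rm/N}\,\max\{\sqrt{q/m},\sqrt{2\mu/n}\}.
$$

Suppose that $r,m\to\infty$, $q=o(m)$, $\mu=o(n)$, and $\kappa\le3$. For prime $N$, Theorem 4 places the threshold at

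$$
rm=\Gamma^2N,\qquad 1.359<\Gamma^2<1.91 .
$$

If $N$ is a power of two, Theorem 1 excludes recovery once $rm>1.07N$. For instance, pairs with $rm\sim1.3N$ are recovered when $N$ is a large prime, and never when $N$ is a large power of two.

Finally, take $r=\mu=\kappa=1$ and $m=\lfloor N/2\rfloor$, with the outliers in distinct rows and columns. For large $N$ a minimizer exists, by the last sentence of Theorem 4. Here $\|\mathcal E_0\|_*=\sqrt m\,\|\mathcal E_0\|_F$, so $a(\mathcal X)\ge(\sqrt m-1)/2$. The order $\sqrt N$ in Theorem 1(ii) is therefore optimal.

## 5 Conclusions

Global minimization of TNF+ can recover a pair only when the product of its two ratios is bounded by an absolute constant. For incoherent, balanced pairs, the threshold is $1$ near a divisor of the tube length and $\Gamma$ far from all divisors. We have not found the exact value of $\Gamma$, and our proof gives no explicit bound for $M$ in Theorem 3. Between the two regimes, Theorem 2 expresses the answer through $c_N$, which we have not evaluated there.

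## Appendix A. Proof of Theorem 1

### A.1 Preliminary lemmas

**Lemma A.1.** *For every tensor $\mathcal A$ and every $\lambda>0$,*

$$
\Big(\sum_{ij}\|\mathcal A_{ij:}\|_A^2\Big)^{1/2}\le\frac1N\sum_k\|\overline{\mathbf A}^{(k)}\|_F\le\|\mathcal A\|_*, \tag{5}
$$

$$
\|\mathcal A\|_*+\lambda\|\mathcal A\|_1\ge c_N(\lambda)\|\mathcal A\|_F. \tag{6}
$$

*Equality holds in (6) for a suitable tensor with one nonzero tube.*

*Proof.* The first inequality in (5) is Minkowski's inequality, and the second holds slice by slice. Each tube satisfies $c_N(\lambda)\|\mathcal A_{ij:}\|_2\le\|\mathcal A_{ij:}\|_A+\lambda\|\mathcal A_{ij:}\|_1$. Take Euclidean norms over $(i,j)$ and use (5) to get (6). A minimizer in Definition 1 gives equality. ∎

**Lemma A.2.** *Let $\lambda'$ be the point of $[1/N,1]$ nearest to $\lambda$. If $a\ge N^{-1/2}$, $b\ge1$, and $a+\lambda b\le c_N(\lambda)$, then $a+\lambda'b\le c_N(\lambda')$.*

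*Proof.* By (3), $c_N(1)=2$ and $c_N(1/N)=2N^{-1/2}$.

If $\lambda>1$, then (3) gives $a+\lambda(b-1)\le1$. Hence $a+b\le2$.

If $\lambda<1/N$, then (3) gives $0\le a-N^{-1/2}\le\lambda(\sqrt N-b)\le(\sqrt N-b)/N$. Hence $a+b/N\le2N^{-1/2}$. ∎

**Lemma A.3.** *For $1/N\le\lambda\le1$, we have $c_N(\lambda)^2\le6\lambda$.*

*Proof.* Let $d$ be an integer nearest to $s=1/\lambda$, so that $1\le d\le N$. Let $x$ be the periodization modulo $N$ of $(1-|k|/d)_+$. Its Fourier transform samples the Fejér kernel and is nonnegative, so $\|x\|_A=x(0)=1$. Also $\|x\|_1=d$ and $\|x\|_2^2\ge(2d^2+1)/(3d)$. Therefore

$$
\frac{c_N(\lambda)^2}{4\lambda}\le\Big(1+\frac{(s-d)^2}{4sd}\Big)\frac{3d^2}{2d^2+1}\le\Big(1+\frac1{2d^2}\Big)\frac{3d^2}{2d^2+1}=\frac32. \qquad ∎
$$

### A.2 Proof of the theorem

(i) Let $\mathcal Z\neq\mathcal O$ attain equality in (6). Then $J_\lambda(\mathcal X+t\mathcal Z,-t\mathcal Z)\to c_N(\lambda)$ as $t\to\infty$, which bounds the infimum.

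For a global minimizer, Lemma A.2 and the arithmetic–geometric mean inequality give

$$
a(\mathcal L)b(\mathcal E)\le c_N(\lambda')^2/(4\lambda').
$$

This is at most $3/2$ by Lemma A.3. If $N$ is a power of two, some divisor $d$ satisfies $2^{-1/2}\le\lambda'd\le2^{1/2}$. Then (3) bounds the right side by $(1+\sqrt2)^2/(4\sqrt2)=(4+3\sqrt2)/8$.

(ii) Suppose that a feasible pair has $J_\lambda(\mathcal L,\mathcal E)\le c_N(\lambda)$. By (i), it suffices to deduce $a(\mathcal X)<8\sqrt N$. By Lemma A.2 we may assume $1/N\le\lambda\le1$.

Write $c=c_N(\lambda)$ and $\xi=\|\mathcal X\|_F$. Let $\beta$ be the vector with entries $\|\mathcal E_{ij:}\|_1$. Since $\|\mathcal E\|_F\le\|\mathcal L\|_F+\xi$,

$$
\|\mathcal L\|_*+\lambda\|\beta\|_1\le c\|\mathcal L\|_F+c\xi .
$$

For each tube,

$$
c\|\mathcal L_{ij:}\|_2\le\|\mathcal L_{ij:}\|_A+\lambda\|\mathcal L_{ij:}\|_1\le\|\mathcal L_{ij:}\|_A+\lambda\beta_{ij}+\lambda\sqrt N\|\mathcal X_{ij:}\|_2 .
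$$

Take Euclidean norms over $(i,j)$, apply (5), and combine the last two displays. Since $c\le2\lambda\sqrt N$ by (3), we obtain

$$
\frac1N\sum_k\big(\|\overline{\mathbf L}^{(k)}\|_*-\|\overline{\mathbf L}^{(k)}\|_F\big)+\lambda\big(\|\beta\|_1-\|\beta\|_2\big)\le3\lambda\sqrt N\,\xi. \tag{7}
$$

Every vector satisfies $\|y\|_2\le(\|y\|_1+\|y\|_\infty)/2$, and hence $\|y\|_1-\|y\|_\infty\le2(\|y\|_1-\|y\|_2)$. Obtain $\mathcal L'$ from $\mathcal L$ by deleting the leading singular term of each Fourier slice. Obtain $\mathcal E'$ from $\mathcal E$ by deleting a tube of largest $\ell_1$ norm. From (7), $\lambda\le1$, and $\|\mathcal E'\|_*\le\|\mathcal E'\|_1$, we get

$$
\|\mathcal L'+\mathcal E'\|_*\le6\sqrt N\,\xi .
$$

Each Fourier slice of $\mathcal X-\mathcal L'-\mathcal E'$ has rank at most two. By Weyl's inequality, the singular values of $\overline{\mathbf X}^{(k)}$ after the first two sum to at most $\|\overline{\mathbf L}'^{(k)}+\overline{\mathbf E}'^{(k)}\|_*$. The first two sum to at most $\sqrt2\|\overline{\mathbf X}^{(k)}\|_F$. Averaging over $k$ gives $\|\mathcal X\|_*\le(\sqrt2+6\sqrt N)\xi<8\sqrt N\xi$. ∎

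## Appendix B. Proof of Theorem 2

### B.1 Preliminary estimates

Write $\mathcal L=\mathcal L_0+\mathcal Z$ and $\mathcal E=\mathcal E_0-\mathcal Z$, with $z=\|\mathcal Z\|_F>0$. Put

$$
D=\sqrt{u^2+z^2},\qquad D'=\sqrt{v^2+z^2},\qquad \Sigma=\frac{\|\mathcal Z\|_*}{D}+\lambda\frac{\|\mathcal Z\|_1}{D'} .
$$

Let $J_0=a+\lambda b$ and $B=\sqrt{\bar r}+\lambda\sqrt m$. Then $J_0\le B$ by Cauchy–Schwarz. Applying (6) with weight $\lambda D/D'$ gives $\Sigma\ge\sin\theta\,c_N(\lambda\sin\phi/\sin\theta)$. Hence

$$
J_0-a\cos\theta-\lambda b\cos\phi\le\Theta_z\Sigma, \tag{8}
$$

with equality for a suitable single tube of norm $z$.

Let $\zeta=\max\{\|\mathcal P_T\mathcal Z\|_F,\|\mathcal P_\Omega\mathcal Z\|_F\}$. Expanding in unit tensors gives $\|\mathcal P_T\mathcal Z\|_F\le\sqrt\nu\|\mathcal Z\|_1$. Each entry of a tube is bounded by the Wiener norm of that tube, so (5) gives $\|\mathcal P_\Omega\mathcal Z\|_F\le\sqrt q\|\mathcal Z\|_*$. Since $\max\{D,D'\}\le\kappa\min\{D,D'\}$, it follows that

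$$
B\zeta\le\eta\,\Sigma\min\{D,D'\}. \tag{9}
$$

Finally, $|\langle\mathcal L_0,\mathcal Z\rangle|\le u\zeta$ and $|\langle\mathcal E_0,\mathcal Z\rangle|\le v\zeta$. Therefore

$$
\big|\|\mathcal L\|_F^2-D^2\big|\le2D\zeta,\qquad \big|\|\mathcal E\|_F^2-D'^2\big|\le2D'\zeta. \tag{10}
$$

### B.2 Proof of the theorem

(i) Suppose that $\mathcal L,\mathcal E\ne\mathcal O$ and $J:=J_\lambda(\mathcal L,\mathcal E)\le J_0$.

We have $\|\mathcal L_0+\mathcal P_{T^\perp}\mathcal Z\|_*=\|\mathcal L_0\|_*+\|\mathcal P_{T^\perp}\mathcal Z\|_*$. The $k$-th Fourier slice of $\mathcal P_T\mathcal Z$ has rank at most $2\operatorname{rank}\overline{\mathbf L}_0^{(k)}$, so $\|\mathcal P_T\mathcal Z\|_*\le\sqrt{2\bar r}\,\zeta$. Similarly, $\|\mathcal P_\Omega\mathcal Z\|_1\le\sqrt m\,\zeta$. The triangle inequality yields

$$
\|\mathcal L\|_*\ge au+\|\mathcal Z\|_*-2\sqrt{2\bar r}\,\zeta,\qquad \|\mathcal E\|_1\ge bv+\|\mathcal Z\|_1-2\sqrt m\,\zeta .
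$$

By (10), $\|\mathcal L\|_F\le D+\zeta$, so $a(\mathcal L)D\ge\|\mathcal L\|_*-a(\mathcal L)\zeta$. In the same way, $b(\mathcal E)D'\ge\|\mathcal E\|_1-b(\mathcal E)\zeta$. Divide by $D$ and $D'$, respectively, and add with weights $1$ and $\lambda$:

$$
J\ge a\cos\theta+\lambda b\cos\phi+\Sigma-\frac{(2\sqrt2B+J)\zeta}{\min\{D,D'\}} .
$$

Since $J\le B$, inequalities (8) and (9) give $J\ge J_0+(1-4\eta-\Theta)\Sigma>J_0$. This is a contradiction.

(ii) Choose $z$ with $\Theta_z>1+2\eta$, and choose $\mathcal Z$ attaining equality in (8). Then $\Theta_z\Sigma<J_0\le B$, so $\delta:=2\eta\Sigma/B<1$. By (9) and (10),

$$
\|\mathcal L\|_F\ge(1-\delta)D>0,\qquad \|\mathcal E\|_F\ge(1-\delta)D'>0 .
$$

The triangle inequality in the numerators now gives

$$
J_\lambda(\mathcal L,\mathcal E)\le\frac{a\cos\theta+\lambda b\cos\phi+\Sigma}{1-\delta}=\frac{J_0-(\Theta_z-1)\Sigma}{1-\delta}<\frac{J_0-\delta B}{1-\delta}\le J_0 .
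$$

(iii) The function $c_N$ is continuous, so $\Theta_z\to J_0/c_N(\lambda)$ as $z\to\infty$. For the upper bound, let $\psi\le\psi'$ be the angles $\theta,\phi$ in increasing order. The numerator of $\Theta_z$ is at most $J_0(1-\cos\psi')$. The denominator is

$$
\min_{\|x\|_2=1}\big(\sin\theta\,\|x\|_A+\lambda\sin\phi\,\|x\|_1\big)\ge c_N(\lambda)\sin\psi .
$$

It remains to show that $1-\cos\psi'\le p:=\sin\psi$. Otherwise $\cos\psi'<1-p$, and

$$
\kappa^{-2}=\frac{\tan^2\psi}{\tan^2\psi'}<\frac{p(1-p)}{2+p(1-p)}\le\frac19,
$$

contrary to $\kappa\le3$. ∎

## Appendix C. Proof of Theorem 3

We cover the energy of $f$ by a few progressions, cut each progression into long disjoint segments, and apply the inequality on $\mathbb R$ to each segment. The use of Freiman's theorem for functions of small Wiener norm goes back to Green and Sanders [12]. The sampling of characters is Maurey's empirical method, as used in [5].

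### C.1 Preliminary definitions and lemmas

A *progression* of rank $d\ge0$ is a set

$$
P=H+\{n_1h_1+\dots+n_dh_d:\ n_i\in\mathbb Z,\ |n_i|\le L_i\},
$$

where $H$ is a subgroup and the side lengths $L_i$ are positive integers. Representations need not be unique. The $t$-fold sumset $tP$ is covered by $t^d$ translates of $P$, so $|tP|\le t^d|P|$. For a finite set $S$, let $Q(S)$ count the solutions of $x_1+x_2=x_3+x_4$ in $S$.

**Lemma C.1** ([18, Sect. 2.5], [11, Theorem 1.1]). *For each $\beta>0$ there is $C_0$ with the following property. If $S$ is a finite nonempty subset of an abelian group and $Q(S)\ge\beta|S|^3$, then some translate of a progression of rank at most $C_0$ and size at most $C_0|S|$ contains at least $|S|/C_0$ points of $S$.*

Indeed, the Balog–Szemerédi–Gowers theorem gives a subset of proportional size and bounded doubling. The Green–Ruzsa theorem places it in a coset progression of bounded rank and proportional size. Making the ranges of the coefficients symmetric costs a factor of at most $3^d$.

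For finitely supported $F$ on $\mathbb Z$, put $\hat F(\xi)=\sum_nF(n)e^{-2\pi in\xi}$ and $\|F\|_A=\int_0^1|\hat F|$. Let $\nabla_pF(n)=F(n+p)-F(n)$.

**Lemma C.2.** *If $F:\mathbb Z\to\mathbb R$ is finitely supported and $\|F\|_A\le1$, then for every integer $p\ge1$,*

$$
\Gamma\big(\|F\|_2^2-\tfrac16\|\nabla_pF\|_2^2\big)\le\|F\|_1 .
$$

*Proof.* First let $p=1$, and let $g$ be the piecewise linear interpolant of $F$. Then

$$
\|g\|_1\le\|F\|_1,\qquad \|g\|_2^2=\|F\|_2^2-\tfrac16\|\nabla_1F\|_2^2,\qquad \hat g(\xi)=\hat F(\xi)\Big(\frac{\sin\pi\xi}{\pi\xi}\Big)^2 .
$$

The integer translates of the last factor sum to one, so $\|\hat g\|_1=\|F\|_A$. The definition of $\Gamma$ gives the claim.

For general $p$ and $0\le i<p$, the transform of $n\mapsto F(pn+i)$ is

$$
\frac1p\sum_{l=0}^{p-1}e^{2\pi\sqrt{-1}\,i(\xi+l)/p}\,\hat F\Big(\frac{\xi+l}p\Big).
$$

This function therefore has Wiener norm at most one. Apply the case $p=1$ and sum over $i$. ∎

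### C.2 Covering the energy

Suppose that Theorem 3 fails for some $\varepsilon$, where $\varepsilon\le\Gamma-1$ by (2). Choose counterexamples $(G_j,f_j)$ for $M=j$. We suppress $j$; all limits are taken as $j\to\infty$.

Normalize $\|f\|_A=1$. Then $|f|\le1$, $\|f\|_1=s$, and

$$
s/(\Gamma-\varepsilon)\le\|f\|_2^2\le s. \tag{11}
$$

Put $\sigma(Y)=\sum_{x\in Y}|f(x)|^2\le|Y|$. The choice of counterexamples implies the following.

> $(*)$ No subsequence has cosets $C$ with $|C|=O(s)$ and $\liminf\sigma(C)/s>0$.

Fix $\delta>0$ so small that

$$
1+(1+2\Gamma)\delta<\Gamma/(\Gamma-\varepsilon). \tag{12}
$$

Let $S=\{|f|\ge\delta\}$, so that $|S|\le s/\delta$. Take $S'\subseteq S$ with $|S'|\ge\delta s$. Put $g=1_{S'}f/|f|$ and $\hat g(\chi)=\sum_xg(x)\overline{\chi(x)}$. Parseval's identity gives $\sum|c_\chi|^2\le s/|G|$ and $\sum|\hat g|^4\le|G|Q(S')$. By Hölder's inequality,

$$
\delta|S'|\le\sum_\chi|c_\chi||\hat g(\chi)|\le\Big(\sum|c_\chi|\Big)^{1/2}\Big(\sum|c_\chi|^2\Big)^{1/4}\Big(\sum|\hat g|^4\Big)^{1/4}\le\big(sQ(S')\big)^{1/4}.
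$$

Thus $Q(S')\ge\delta^5|S'|^3$.

Apply Lemma C.1 repeatedly to the uncovered part of $S$, until fewer than $\delta s$ points remain. This takes at most $C_0/\delta^2$ steps. Since $\sigma(G\setminus S)\le\delta s$, the uncovered energy is at most $2\delta s$.

Pass to a subsequence on which the number of progressions and their ranks are constant, and each side length is constant or tends to infinity. Remove the directions of constant length by splitting into boundedly many translates. We obtain a family $Y_i=y_i+P_i$, $1\le i\le k$, with these properties:

- the ranks are fixed, and all side lengths tend to infinity;
- $|P_i|=O(s)$;
- $\sigma(G\setminus\bigcup_iY_i)\le(2\delta+o(1))s$.

Among all such families, along all subsequences, choose one with $k$ minimal. By (11) and (12), $k\ge1$. Minimality has two consequences.

**(a)** We have $\liminf\sigma(Y_i)/s>0$ for each $i$. Otherwise $Y_i$ could be discarded along a subsequence.

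**(b)** For each fixed $t$ and $i\ne i'$, the set $I=(y_i+tP_i)\cap(y_{i'}+tP_{i'})$ has size $o(s)$.

To prove (b), suppose that $|I|\gtrsim s$ along a subsequence. Fix $y\in I$, and put $R=2tP_i$ and $R'=2tP_{i'}$. Then $I-y\subseteq R\cap R'$. Each $x+x'$ with $x\in R$ and $x'\in R'$ has the $|I|$ representations $(x+w)+(x'-w)$, $w\in I-y$, as a sum from $2R\times2R'$. Hence

$$
|R+R'|\le|2R|\,|2R'|/|I|=O(s).
$$

The translate $y+R+R'$ of the progression $R+R'$ contains both $Y_i$ and $Y_{i'}$. This contradicts minimality.

### C.3 The inequality on one progression

**Lemma C.3.** *Let $Y=y+P$ be a member of this family, and let $\omega>0$. There is a fixed integer $t$ such that, along a subsequence,*

$$
\Gamma\sigma(Y)\le\sum_{x\in y+tP}|f(x)|+\omega s .
$$

*Proof.* **Step 1: a direction that leaves $P$ and stays away.** Let

$$
\Lambda=\Big\{n\in\mathbb Z^d:\sum_in_ih_i\in H\Big\},
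$$

and give $\mathbb R^d$ the Euclidean norm $|n|_L=(\sum n_i^2/L_i^2)^{1/2}$. Let $\rho$ be the largest number such that, along some subsequence, $\Lambda$ contains $\rho$ linearly independent vectors of bounded norm. Pass to that subsequence, and let $V$ be their span.

Suppose that $\rho=d$; this includes the case $d=0$. Every integer vector is then congruent modulo $\Lambda$ to one of bounded norm. So the subgroup $\langle P\rangle$ generated by $P$ lies in a fixed multiple of $P$ and has size $O(s)$. By (a), the coset $y+\langle P\rangle$ contradicts $(*)$.

Hence $\rho<d$. By maximality, the least norm on $\Lambda\setminus V$ tends to infinity. The vectors $L_ie_i$ are orthonormal, so their squared distances from $V$ sum to $d-\rho\ge1$. Choose one at distance at least $d^{-1/2}$, and write $h=h_i$ and $L=L_i$.

We claim that, for each fixed $T'$ and all large $j$,

$$
n\in\mathbb Z,\quad |n|\le T'L,\quad nh\in2P\quad\Longrightarrow\quad|n|\le2dL. \tag{13}
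$$

Indeed, $ne_i-n'\in\Lambda$ for some $n'$ with $|n'|_L\le2\sqrt d$. This lattice vector has bounded norm, so it lies in $V$ for large $j$. Thus $|n|/(L\sqrt d)\le\operatorname{dist}(ne_i,V)\le2\sqrt d$, which proves (13).

**Step 2: disjoint segments.** Fix an integer $T>2d$. For large $j$, the order of $h$ exceeds $2TL$. Otherwise a multiple of that order would lie in $(2dL,(2d+2T)L]$, contrary to (13).

Choose a maximal set $U\subseteq Y$ for which the segments $\{u+nh:|n|\le TL\}$, $u\in U$, are pairwise disjoint. Their union $W$ lies in $y+(T+1)P$. Hence $|W|=|U|(2TL+1)=O(s)$, with a constant depending on $T$.

By maximality, each point of $Y$ equals $u+nh$ for some $u\in U$ and $|n|\le2TL$. Since $Y-Y=2P$, (13) improves this to $|n|\le2dL$.

Define

$$
w(n)=\Big(1-\frac{|n|}{TL}\Big)_+,\qquad F_u(n)=f(u+nh)w(n)\quad(n\in\mathbb Z).
$$

Each function $n\mapsto\chi(h)^nw(n)$ has a shifted Fejér kernel as its transform, and so has Wiener norm one. Therefore $\|F_u\|_A\le1$. Moreover,

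$$
\sum_{u}\|F_u\|_1\le\sum_{x\in W}|f(x)|,\qquad \sum_u\|F_u\|_2^2\ge(1-2d/T)^2\sigma(Y). \tag{14}
$$

**Step 3: an almost period.** Fix an integer $K$. Draw characters $\chi_1,\dots,\chi_K$ independently with probabilities $|c_\chi|$, and put

$$
g=\frac1K\sum_{l=1}^K\frac{c_{\chi_l}}{|c_{\chi_l}|}\chi_l .
$$

At each point, $g$ has mean $f$ and variance at most $1/K$. So some choice satisfies $\sum_{x\in W}|f(x)-g(x)|^2\le|W|/K$.

The pigeonhole principle gives an integer $p\ge1$, bounded in terms of $K$ alone, with $|\chi_l(h)^p-1|\le K^{-1/2}$ for all $l$. Thus $|g|\le1$ and $|g(x+ph)-g(x)|\le K^{-1/2}$ for all $x$.

Put $\tilde F_u(n)=g(u+nh)w(n)$, and regard $F$ and $\tilde F$ as elements of $\ell_2(U\times\mathbb Z)$. Then $\|F-\tilde F\|_2\le(|W|/K)^{1/2}$. Also,

$$
|\nabla_p\tilde F_u(n)|\le K^{-1/2}w(n)+|\nabla_pw(n)|,\qquad \|\nabla_pw\|_2^2\le\frac{2p^2}{TL}.
$$

Since $L\to\infty$, we obtain

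$$
\|\nabla_pF\|_2\le2\|F-\tilde F\|_2+\|\nabla_p\tilde F\|_2\le\big(3K^{-1/2}+o(1)\big)|W|^{1/2}.
$$

Apply Lemma C.2 to each $F_u$ and sum over $u$. Using (14) and $\sigma(Y)\le s$,

$$
\Gamma\sigma(Y)\le\sum_{x\in W}|f(x)|+\frac{4d\Gamma}{T}s+\Gamma\Big(\frac3{2K}+o(1)\Big)|W| .
$$

Choose $T$ large, then $K$ large, and take $t=T+1$. ∎

### C.4 Completion of the proof

Apply Lemma C.3 to $Y_1,\dots,Y_k$ in turn, with $\omega=\delta/k$. Properties (a) and (b) persist along subsequences. By (b), the enlarged sets $y_i+t_iP_i$ have pairwise intersections of size $o(s)$. Since $|f|\le1$, their $\ell_1$ masses sum to at most $s+o(s)$. Consequently,

$$
\Gamma\|f\|_2^2\le\Gamma\sum_i\sigma(Y_i)+(2\Gamma\delta+o(1))s\le\big(1+(1+2\Gamma)\delta+o(1)\big)s .
$$

This contradicts (11) and (12). ∎

## Appendix D. Proof of the threshold

**Proof of Proposition 1.** Let $\|f\|_2=1$, and write $\operatorname{Ent}(g)=-\int g\log g$. Beckner's inequality [2] states that

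$$
\operatorname{Ent}(|f|^2)+\operatorname{Ent}(|\hat f|^2)\ge\log(e/2).
$$

Jensen's inequality gives $\operatorname{Ent}(|f|^2)\le2\log\|f\|_1$, and likewise for $\hat f$. This proves the lower bound.

For the upper bound, let $g(t)=\cos\pi t$ on $[-\frac12,\frac12]$ and zero elsewhere. Take $f=2g*g$, the Bohman window. For $|t|\le1$,

$$
f(t)=(1-|t|)\cos\pi t+\pi^{-1}\sin\pi|t| .
$$

Both $f$ and $\hat f$ are nonnegative. Hence $\|\hat f\|_1=f(0)=1$ and $\|f\|_1=2(\int g)^2=8/\pi^2$. Direct integration gives $\|f\|_2^2=\frac13+\frac5{2\pi^2}$. The ratio is $48/(2\pi^2+15)$. ∎

**Proof of Corollary 1.** In regime R1, use (3) and the normalized indicator of the subgroup whose order is nearest to $s$ on the logarithmic scale.

In regime R2, we have $s\to\infty$ and $N/s\to\infty$, because $1$ and $N$ are divisors. Mollification and smooth truncation approximate any admissible function on $\mathbb R$ in the norm $\|f\|_1+\|\hat f\|_1$, and hence also in $L^2$. After dilation and scaling, we can therefore choose, for any $\varepsilon>0$, a real $f\in C_c^\infty$ with

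$$
\|f\|_1=\|\hat f\|_1=1,\qquad \|f\|_2^2>1/(\Gamma+\varepsilon).
$$

Put $x(k)=f(k/s)$ for $-N/2<k\le N/2$. Eventually this range contains the whole support. Riemann sums give $\|x\|_1/s\to1$ and $\|x\|_2^2/s\to\|f\|_2^2$. Poisson summation gives

$$
\|x\|_A\le\frac sN\sum_{l\in\mathbb Z}|\hat f(sl/N)|\to1 .
$$

Normalizing $x$ and letting $\varepsilon\to0$ slowly proves (4). The upper bound on $c_N(1/s)$ follows.

For the lower bound, let $x$ attain $c_N(1/s)$, and write $\alpha=\|x\|_A$ and $\beta=\|x\|_1$. Lemma A.3 and (2) give

$$
\alpha^2\le6/s,\qquad \beta^2\le6s,\qquad \alpha\beta\ge1 .
$$

Hence $s/6\le\beta/\alpha\le6s$. If $\alpha\beta\le\Gamma-\varepsilon$ along a subsequence, Theorem 3 gives a subgroup of $\mathbb Z_N$ whose order is within a factor $6M$ of $s$. This contradicts $\Delta_N(s)\to\infty$. Therefore $\alpha\beta\ge\Gamma-o(1)$, and

$$
c_N(1/s)\ge2\sqrt{\alpha\beta/s}\ge(2-o(1))\sqrt{\Gamma/s}. \qquad ∎
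$$

**Proof of Theorem 4.** Let $s=b/a$, so that $a=\sqrt{ab/s}$ and $b=\sqrt{ab\,s}$.

If $\tau>\tau_*$, the unit vectors in (4) eventually satisfy $\|x\|_A<a$ and $\|x\|_1<b$. Thus $c_N(\lambda)<a+\lambda b$ for every $\lambda>0$. Theorem 1(i) gives part (i).

If $\tau<\tau_*$ and $\lambda=1/s$, then Theorem 2(iii) and Corollary 1 give

$$
\Theta=\frac{2a}{c_N(1/s)}\to\sqrt{\tau/\tau_*}<1 .
$$

Since $\eta\to0$, Theorem 2(i) gives part (ii). For arbitrary $N$, the lower bound in (3) gives $\Theta\le\sqrt{ab}$, which proves the last statement. ∎
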